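# Markov-preserving Galerkin discretization of LQ-type stochastic control problems: the number of states at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banisch and Hartmann discretize LQ-type stochastic control problems by Galerkin projection onto a partition of unity. The result is a Markov decision problem when the projected operator is a generator matrix. We determine how many basis functions this property requires when the temperature $\epsilon$ tends to zero and the running costs stay fixed. Consider a smooth potential in dimension $d\ge2$ whose unique lowest point outside the target is the bottom of a nondegenerate well. Let one basis of nonnegative $H^1$ functions serve $d+1$ strictly ordered positive costs, the first $d$ of which have linearly independent limiting controls at that point. If the basis has the generator property, then order $\epsilon^{-d}$ functions are necessary to approximate the feedback laws near the well bottom with a small fixed uniform error. This holds even for bases built from the exact solutions. The same order suffices to make the scheme exact, whereas without the generator property $d+2$ functions suffice. Such costs exist in every such potential, and we give a minimum time problem in which they are constants.

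## 1. Introduction

How many states does a Markov jump process need in order to stand in for a controlled diffusion at low temperature? Without control the answer is encouraging: Markov state models can capture the slow transitions of a metastable diffusion with one state per well [SNS10, SNL+11]. Banisch and Hartmann [BH13] carried this idea over to problems that are linear-quadratic (LQ) in the control. They linearize the dynamic programming equation by a logarithmic transformation and project it onto a partition of unity. If the projected operator is a generator matrix, the discrete equation belongs to a Markov decision problem. Since the basis need not come from a mesh, they propose the scheme as a way around the curse of dimensionality.

The generator property is guaranteed only for running costs below a constant that may depend on the temperature [BH13, Lemma 4(iv)]. This leaves open whether a better basis could be small, accurate and Markovian for costs of order one.

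Several restrictions of a related kind are known. For first-order finite elements, the sign condition on the matrix leads to conditions on the mesh [CR73, LHQ12, Mar26], but these say nothing about other bases. Positive realizations of a linear system can be much larger than minimal ones [BF04]; see also [CGTF24]. The absorption time of a chain with $n$ transient states has squared coefficient of variation at least $1/n$ [AS87], which suggests a bound of order $1/\epsilon$ in every dimension. Two results are closest to ours. Aznagulov [Azn26] obtains sharp state counts for reversible chains that reproduce two relaxation modes and whose states lie in a given planar region. Gaubert, McEneaney and Qu [GMQ11] show that max-plus approximation by quadratics with a common Hessian needs order $\delta^{-d/2}$ terms for accuracy $\delta$. We know of no earlier lower bound, with an exponent growing with $d$, for freely chosen Galerkin bases with the generator property.

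In this article we prove such a bound and construct bases that attain it. The bound cannot come from approximation theory alone, because the solutions in question lie in a space of dimension $d+2$.

**A model problem.** Let a particle sit in the well $V(x)=\frac12\sum_j\omega_jx_j^2$, with distinct $\omega_j>0$. It is to be steered to a target on the far side of the hyperplane $\sum_jx_j=1$, so as to minimize
$$\mathbf E\Big[\sigma\tau+\frac14\int_0^\tau|u_t|^2dt\Big],$$
where $\tau$ is the arrival time. Section 4.1 specifies the geometry. As in [BH13, Sec. 4.1], one basis is used for several weights, say $0<\sigma_1<\dots<\sigma_{d+1}$. For small $\epsilon$ and a small fixed $\delta_0$ we obtain the following bounds.

| Requirement on the basis | Smallest size |
|---|---|
| exact, generator property not required | at most $d+2$ |
| generator property, uniform feedback error $\le\delta_0$ near the well bottom | at least $c\,\epsilon^{-d}$ |
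| generator property, uniform value error $\le\delta\le\delta_0$ near the well bottom | at least $c\,\epsilon^{-1}(\epsilon+\delta)^{1-d}$ |
| generator property, exact everywhere | at most $C\epsilon^{-d}$ |

Thus a Markovian basis that delivers the controls must be as large as a grid of spacing proportional to $\epsilon$.

**Organization of the article.** Section 2 states the lower bound and proves the inequality behind it. Section 3 introduces the exact bases. Section 4 verifies the hypotheses for the model problem and for general potentials. The longer proofs are in the appendices.

### 1.1. Notation and standing assumptions

**Dynamics.** Let $d\ge2$ and let $\mathcal S\subset\mathbb R^d$ be a bounded smooth domain, where smooth means $C^\infty$. The target $A\subset\mathcal S$ is the closure of a nonempty smooth open set, and $\mathcal O=\mathcal S\setminus A$ is connected. For a smooth potential $V$ on $\bar{\mathcal S}$ we consider
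$$dX_t=(u_t-\nabla V(X_t))\,dt+\sqrt{2\epsilon}\,dB_t,$$
reflected at $\partial\mathcal S$ and stopped at the hitting time $\tau_A$ of $A$. We write $L=\epsilon\Delta-\nabla V\cdot\nabla$, and $d\mu=e^{-V/\epsilon}dx$ on $\mathcal O$.

**Costs and logarithmic transformation.** A *cost* is a smooth function $f\ge0$ on $\bar{\mathcal O}$. Inequalities between costs hold at every point of $\bar{\mathcal O}$. The value function is
$$W_f(x)=\min_u\mathbf E_x\int_0^{\tau_A}\Big(f(X_t)+\frac14|u_t|^2\Big)dt .$$
We recall from [FS06, Ch. VI] and [BH13, Sec. 2] that the optimal feedback is $u_f^*=-2\nabla W_f$, and that for the uncontrolled process
$$\phi_f(x):=e^{-W_f(x)/\epsilon}=\mathbf E_x\exp\Big(-\frac1\epsilon\int_0^{\tau_A}f(X_t)\,dt\Big).\tag{1}$$
This function solves $\epsilon L\phi_f=f\phi_f$ in $\mathcal O$, with $\phi_f=1$ on $\partial A$ and zero normal derivative on $\partial\mathcal S$. Put
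$$\mathcal B_f(g,h)=\int_{\mathcal O}(\epsilon^2\nabla g\cdot\nabla h+fgh)\,d\mu,\qquad \mathcal H=\{h\in H^1(\mathcal O):h|_{\partial A}=0\}.$$
Then $\mathcal B_f(\phi_f,h)=0$ for all $h\in\mathcal H$.

**Bases and the Markov property.** A *basis* of size $n+1$ is a family of nonzero functions $\chi_0,\dots,\chi_n\in H^1(\mathcal O)$ with
$$\chi_i\ge0,\qquad \sum_i\chi_i=1,\qquad \chi_1,\dots,\chi_n\in\mathcal H .$$
The committor functions of disjoint smooth compact cores, one of which is $A$, are an example. The natural boundary condition on $\partial\mathcal S$ is not imposed on the $\chi_i$.

The Galerkin solution is the unique function $\hat\phi_f=\sum_ia_i\chi_i$ with $a_0=1$ and $\mathcal B_f(\hat\phi_f,\chi_i)=0$ for $i\ge1$. It defines $\hat W_f=-\epsilon\log\hat\phi_f$ and $\hat u_f=-2\nabla\hat W_f$. The basis is *exact* for $f$ if $\hat\phi_f=\phi_f$.

The off-diagonal entries of the matrix $G$ in [BH13, Sec. 3.2] are positive multiples of $-\mathcal B_f(\chi_i,\chi_j)$. Hence $G$ is a generator if and only if
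$$\mathcal B_f(\chi_i,\chi_j)\le0\qquad(i\ne j).\tag{2}$$
In that case we call the basis *Markov for $f$*. It is then Markov for every smaller cost.

**The well.** The lower bound uses the following hypothesis.

> **(W)** The restriction of $V$ to $\bar{\mathcal O}$ has a unique minimizer $x_*$. It lies in $\mathcal O$, and $\nabla^2V(x_*)$ is positive definite.

There may be other wells, and those inside $A$ may be deeper. We abbreviate $W_{f_k}$ to $W_k$, and likewise for the other quantities. Positive costs $f_1,\dots,f_r$ are *independent* if the limits
$$p_k=\lim_{(x,\epsilon)\to(x_*,0)}\nabla W_k(x)$$
exist and are linearly independent. This says that the optimal controls push the particle out of the well in independent directions.

The domain, target, potential and costs do not depend on $\epsilon$. The constants $c,C>0$ may depend on these data, and hence on $d$, but never on $\epsilon$ or the basis. The basis may depend on everything.

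## 2. Lower bound: counting states by their values

**Theorem 1.** *Assume (W). Let $f_1,\dots,f_r$ be independent costs, let $\bar f$ be a cost with $\bar f>f_k$ for all $k$, and let $N\subset\mathcal O$ be a neighbourhood of $x_*$. There are $c,\delta_0,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and every basis that is Markov for $\bar f$.*

*(i) If $|\hat u_k-u_k^*|\le\delta_0$ a.e. in $N$ for all $k$, then the basis has size at least $c\,\epsilon^{-r}$.*

*(ii) If $|\hat W_k-W_k|\le\delta\le\delta_0$ a.e. in $N$ for all $k$, then the basis has size at least $c\,\epsilon^{-1}(\epsilon+\delta)^{1-r}$.*

The proof is completed in Appendix A. A value error $\delta=O(\epsilon)$ means that $\phi_k$ is known up to a constant factor, and then (ii) also gives order $\epsilon^{-r}$. Some gap between the $f_k$ and $\bar f$ is needed, since the basis $\{\phi_f,1-\phi_f\}$ is exact for $f>0$ and satisfies (2) with equality.

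The idea is to place each state in $\mathbb R^r$ at its vector of discrete values. We show that, under a large family of tilts of $\mu$, the vector $(\hat W_1(x),\dots,\hat W_r(x))$ is typically within $O(\epsilon)$ of a state. For independent costs these vectors fill an open set, which the states must therefore cover. The two lemmas of this section hold for every $\epsilon$ and use neither (W) nor independence.

### 2.1. A weighted energy inequality

Fix positive costs $f_1,\dots,f_r<\bar f$ and a basis that is Markov for $\bar f$. Let
$$\bar\sigma=\max\bar f,\qquad s=\bar\sigma^{-1}\min_{k,x}(\bar f-f_k),\qquad m_{ij}=\int\chi_i\chi_j\,d\mu,\qquad\pi_i=\int\chi_i\,d\mu .$$
For $i\neq j$ set $g^k_{ij}=-\mathcal B_{f_k}(\chi_i,\chi_j)$ and $c_{ij}=-\mathcal B_{\bar f}(\chi_i,\chi_j)+\bar\sigma m_{ij}$. By (2),
$$s\,c_{ij}\le g_{ij}^k\le c_{ij},\qquad 0\le-\mathcal B_0(\chi_i,\chi_j)\le c_{ij},\qquad \bar\sigma m_{ij}\le c_{ij}.\tag{3}$$
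Since the $\chi_i$ sum to one, the Galerkin equations for $f_k$ read
$$\sum_{j\ne i}g^k_{ij}(a_j^k-a_i^k)=a_i^k\int f_k\chi_i\,d\mu\qquad(i\ge1).\tag{4}$$

Evaluating (4) at a largest and at a smallest coefficient gives $0\le a_i^k\le1$. Moreover no coefficient vanishes. Indeed, if $a_i^k=0<a_j^k$, then $m_{ij}=0$ by (3) and (4). The sum of the $\chi_i$ with $a_i^k=0$ therefore takes only the values $0$ and $1$. It belongs to $\mathcal H$ and $\mathcal O$ is connected, so this sum is zero.

Define the *label* of the state $i$ and of the point $x$ by
$$\ell_i=(-\log a_i^k)_{k\le r},\qquad \ell(x)=(\hat W_k(x)/\epsilon)_{k\le r}.$$
Let $\|\cdot\|$ be the maximum norm on $\mathbb R^r$, and put $t^k_{ij}=\ell_i^k-\ell_j^k$ and $D_{ij}=\|\ell_i-\ell_j\|$. Fix
$$\kappa=\min\{1/12,\sqrt{s/(2r)}\},\qquad C_0=2+4r/s .$$
A *tilt* is a $\kappa$-Lipschitz function $\Theta:(\mathbb R^r,\|\cdot\|)\to\mathbb R$. For a tilt, and with $\psi(t)=\cosh t-1$, we write
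$$z_i=e^{\Theta(\ell_i)},\qquad z_{ij}=\sqrt{z_iz_j},\qquad Z=\sum_i\pi_iz_i,$$
$$b_{ij}=\tfrac12(\Theta(\ell_i)-\Theta(\ell_j)),\qquad \Psi_{ij}=\sum_k\psi(t_{ij}^k+b_{ij}).$$

**Lemma 1.** *For every tilt, $\Psi_{ij}\ge\psi(D_{ij}/2)$ and*
$$\sum_{i\ne j}c_{ij}z_{ij}\Psi_{ij}\le\frac{2r\bar\sigma}{s}Z .$$

The proof combines Picone's device of dividing by a positive solution with exponential weights in the manner of Agmon [Agm82]. Here the weight is a function of all $r$ discrete solutions.

*Proof.* We have $|b_{ij}|\le\kappa D_{ij}/2$. For the index $k$ with $|t^k_{ij}|=D_{ij}$ this gives $|t^k_{ij}+b_{ij}|\ge D_{ij}/2$, which proves the first assertion. The power series of $\psi$ then gives $\psi(b_{ij})\le\kappa^2\psi(D_{ij}/2)\le\kappa^2\Psi_{ij}$.

Dividing (4) by $a_i^k$ yields
$$\sum_{j\ne i}g_{ij}^k(e^{t_{ij}^k}-1)\le\bar\sigma\pi_i.$$
This also holds for $i=0$, where the left side is nonpositive. Multiply by $z_i=z_{ij}e^{b_{ij}}$, sum over $i$ and symmetrize in $i,j$:
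$$\sum_{i\ne j}g^k_{ij}z_{ij}\big[\psi(t_{ij}^k+b_{ij})-\psi(b_{ij})\big]\le\bar\sigma Z .$$
Summing over $k$ and using (3), we obtain $(s-r\kappa^2)\sum_{i\ne j}c_{ij}z_{ij}\Psi_{ij}\le r\bar\sigma Z$. Finally $r\kappa^2\le s/2$. $\square$

### 2.2. Quantization of the discrete value functions

Each tilt defines a probability measure on pairs $(i,x)$ by
$$\mathbf P_\Theta(i,dx)=\tilde Z^{-1}\chi_i(x)e^{\Theta(\ell(x))}\mu(dx),\qquad\tilde Z=\int e^{\Theta(\ell(x))}d\mu .$$
Let $D=D(i,x)=\|\ell(x)-\ell_i\|$. This is a bounded random variable.

**Lemma 2.** *For every tilt, $\mathbf E_\Theta e^{D/6}\le C_0^2$ and $C_0^{-1}\le Z/\tilde Z\le C_0$.*

*Proof.* We first show that
$$z_ie^{D(i,x)/4}\le2\sum_j\chi_j(x)z_{ij}(1+\Psi_{ij}).\tag{5}$$
Choose $k$ with $D=|\ell_i^k-\ell^k(x)|$, and note that $e^{\ell_i^k-\ell^k(x)}=\sum_j\chi_j(x)e^{t_{ij}^k}$.

If $\ell_i^k\ge\ell^k(x)$, then $z_ie^{D}=\sum_j\chi_jz_{ij}e^{t^k_{ij}+b_{ij}}$, and (5) follows from $e^t\le2(1+\psi(t))$. Otherwise Jensen's inequality gives $D\le\sum_j\chi_jD_{ij}$. Applying it once more,
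$$z_ie^{D/4}\le\sum_j\chi_jz_{ij}e^{b_{ij}+D_{ij}/4}\le\sum_j\chi_jz_{ij}e^{D_{ij}/2},$$
and (5) follows from $\Psi_{ij}\ge\psi(D_{ij}/2)$.

Integrate (5) against $\chi_i\,d\mu$ and sum over $i$. We have $\sum_{i,j}m_{ij}z_{ij}\le Z$ and $\Psi_{ii}=0$, so (3) and Lemma 1 give
$$\sum_i\int\chi_iz_ie^{D/4}d\mu\le C_0Z .$$
The ratio $z_i/e^{\Theta(\ell(x))}$ lies between $e^{-D/12}$ and $e^{D/12}$. Hence
$$\mathbf E_\Theta e^{D/6}\le C_0\,\mathbf E_\Theta e^{D/12}\le C_0\big(\mathbf E_\Theta e^{D/6}\big)^{1/2},$$
which is the first claim. The quotient $Z/\tilde Z$ lies between $\mathbf E_\Theta e^{-D/12}\ge(\mathbf E_\Theta e^{D/12})^{-1}$ and $\mathbf E_\Theta e^{D/12}\le C_0$. $\square$

**Remark 1.** One may instead interpolate the discrete values linearly, so that $\ell(x)=\sum_j\chi_j(x)\ell_j$. Then $D\le\sum_j\chi_jD_{ij}$ always holds. Lemma 2 and Theorem 1 remain true with the same proofs.

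## 3. Upper bound: exact Markov bases

**Theorem 2.** *Let $0<f_1<\dots<f_m<\bar\sigma$ be costs, with $\bar\sigma$ constant. For all small $\epsilon$ there is a basis of size at most $C\epsilon^{-d}$ that is Markov for every cost $f\le\bar\sigma$ and exact for $f_1,\dots,f_m$.*

Neither (W) nor independence is needed here. The construction uses the solutions, so it establishes the optimal size and is not an algorithm. We describe its principle now and carry it out in Appendix B.

Let $H=\bar\sigma-\epsilon L$ be the self-adjoint operator on $L^2(\mu)$ associated with the form $\mathcal B_{\bar\sigma}$ on $\mathcal H$. Its semigroup preserves positivity, and hence so does
$$T=H^{-1/2}=\int_0^\infty(\pi t)^{-1/2}e^{-tH}dt.\tag{6}$$
Moreover $\mathcal B_{\bar\sigma}(Tg,Tg')=\langle g,g'\rangle_\mu$. Thus $T$ turns nonnegative functions with disjoint supports into nonnegative functions that satisfy (2) with equality.

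Put $f_0=0$, so that $\phi_0=1$, and write $\bar\phi=\phi_{\bar\sigma}$. For $0\le k\le m$ define $w_k=T[(\bar\sigma-f_k)\phi_k]$. The weak equations for $\phi_k$ and $\bar\phi$ give
$$\phi_k-\bar\phi=H^{-1}[(\bar\sigma-f_k)\phi_k]=Tw_k.\tag{7}$$

**Lemma 3.** *Let $g_1,\dots,g_n$ be orthonormal in $L^2(\mu)$. Suppose that their span contains $w_0,\dots,w_m$ and that $Tg_i\ge0$ for all $i$. Then*
$$\chi_0=\bar\phi,\qquad\chi_i=\langle g_i,w_0\rangle_\mu\,Tg_i\quad(i\ge1)$$
*is a basis that is Markov for $\bar\sigma$ and exact for $f_1,\dots,f_m$.*

*Proof.* We have $\langle g_i,w_0\rangle_\mu=\bar\sigma\int Tg_i\,d\mu>0$, so each $\chi_i$ is nonnegative and nonzero. By (7), $\sum_i\chi_i=\bar\phi+Tw_0=1$. The functions $Tg_i$ are $\mathcal B_{\bar\sigma}$-orthogonal to each other, and $\bar\phi$ is $\mathcal B_{\bar\sigma}$-orthogonal to $\mathcal H$. This gives (2). By (7), each $\phi_k$ lies in $\chi_0+\operatorname{span}\{\chi_1,\dots,\chi_n\}$, so it is the Galerkin solution. $\square$

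To make the span contain all the $w_k$, we let the $g_i$ change sign. The following form of the domination principle of potential theory allows us to check $Tg_i\ge0$ locally.

**Lemma 4.** *If $g\in L^2(\mu)$ vanishes outside a measurable set $\Omega$ and $Tg\ge0$ on $\Omega$, then $Tg\ge0$ on $\mathcal O$.*

*Proof.* Let $h=Tg$. Its positive and negative parts $h^\pm$ lie in $\mathcal H$, and $\langle H^{1/2}h,h^-\rangle_\mu=\langle g,h^-\rangle_\mu=0$. The formula
$$H^{1/2}=(4\pi)^{-1/2}\int_0^\infty(1-e^{-tH})\,t^{-3/2}dt$$
shows that $\langle H^{1/2}h^+,h^-\rangle_\mu\le0$. Therefore $\langle H^{1/2}h^-,h^-\rangle_\mu\le0$, and $h^-=0$. $\square$

The two theorems combine as follows.

**Corollary 1.** *Assume (W), and let $0<f_1<\dots<f_{d+1}$ be costs of which the first $d$ are independent. Then the four bounds in the table of Section 1 hold. In particular, the smallest basis that is Markov and exact for these costs has size of order $\epsilon^{-d}$. The order is the same if exactness is relaxed to a feedback error of at most $\delta_0$ on a fixed neighbourhood of $x_*$.*

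*Proof.* Apply Theorem 1 with $r=d$ and $\bar f=f_{d+1}$, and Theorem 2 with $m=d+1$. For the first row of the table take $\chi_0=\phi_{d+1}$ and $\chi_k=\phi_{k-1}-\phi_k$ for $1\le k\le d+1$. These functions are nonnegative by (1), they sum to one, and every $\phi_k$ is a sum of $\chi_0$ and some of the others. $\square$

**Remark 2.** For $r=1$, Theorem 1 is sharp in every dimension. Let $\theta=\min f_1/\max\bar f$ and $t_i=(1+\theta)^{-i}$. Compose $\phi_1$ with the piecewise linear hat functions on the nodes $t_i$, and discard the functions that vanish. The resulting basis is exact. It has size $O(1/\epsilon)$, because $W_1$ is bounded by Lemma 8(a) below. Only consecutive functions overlap. Testing the equation for $\phi_1$ with $h=\sum_{j>i}\chi_j$ gives
$$-\mathcal B_0(\chi_i,\chi_{i+1})=\frac1{\theta t_{i+1}}\int f_1\phi_1h\,d\mu\ge\max\bar f\int\chi_i\chi_{i+1}\,d\mu ,$$
so the basis is Markov for $\bar f$.

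## 4. Examples

Independence can be checked on the deterministic control problem. An *exit path* is an absolutely continuous path that stays in $\mathcal O$ until it ends on $\partial\mathcal O$. Its *action* is
$$\int\Big(f(\gamma)+\frac14|\dot\gamma+\nabla V(\gamma)|^2\Big)dt .$$

**Lemma 5.** *Let $f>0$ be a cost, and let $\underline W$ be defined near $x_*$ and differentiable at $x_*$. Suppose that every exit path from a point $x$ near $x_*$ has action at least $\underline W(x)$. Suppose also that some exit path from $x_*$ ends on $\partial A$ and has action $\underline W(x_*)$. Then $\nabla W_f(x)\to\nabla\underline W(x_*)$ as $(x,\epsilon)\to(x_*,0)$.*

The proof uses standard large deviation and semiconcavity arguments and is given in Appendix C.

### 4.1. Minimum time escape from a harmonic well

Let $A$ be a smooth convex body that lies in $\{\sum_jx_j\ge1\}$ and contains the simplex $\{x\ge0,\ \sum_jx_j=1\}$. Let $\mathcal S$ be a ball about the origin containing $A$. On $\bar{\mathcal O}$ let $V(x)=\frac12\sum_j\omega_jx_j^2$, with distinct $\omega_j>0$. Inside $A$ the potential is arbitrary and may have a second well. Hypothesis (W) holds with $x_*=0$.

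**Proposition 1.** *Any $d$ distinct positive constants $\sigma_1,\dots,\sigma_d$ are independent costs, provided the ball $\mathcal S$ is large enough in terms of these constants and the $\omega_j$.*

*Proof.* Fix one of the constants and call it $\sigma$. Set $\Gamma(t)=\sum_j(1-e^{-2\omega_jt})/(2\omega_j)$ and, for small $x$,
$$\underline W(x)=\min_{t>0}\Big\{\sigma t+\frac{(1-\sum_jx_je^{-\omega_jt})^2}{4\Gamma(t)}\Big\}.$$
Consider an exit path from $x$ and let $u=\dot\gamma+\nabla V(\gamma)$. If it ends on $\partial A$ at time $t$, variation of constants gives
$$\sum_j\int_0^te^{-\omega_j(t-t')}u_j(t')\,dt'\ge1-\sum_jx_je^{-\omega_jt}>0 .$$
By the Cauchy–Schwarz inequality its action is at least $\underline W(x)$. If it ends on $\partial\mathcal S$, then $\frac14|u|^2\ge\dot\gamma\cdot\nabla V$ shows that its action is at least $\min_{\partial\mathcal S}V-V(x)$. This exceeds $\underline W(x)$ when $\mathcal S$ is large.

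The function $\Gamma$ is positive, increasing and strictly concave, so $1/\Gamma$ is strictly convex. At $x=0$ the minimum is therefore attained at a single time $t_\sigma$. This time satisfies $\sigma=\Gamma'/(4\Gamma^2)$, so different $\sigma$ give different $t_\sigma$. The path
$$\gamma_j(t)=\frac{e^{-\omega_jt_\sigma}\sinh(\omega_jt)}{\omega_j\Gamma(t_\sigma)},\qquad0\le t\le t_\sigma,$$
has increasing coordinates, ends in the simplex, and has action $\underline W(0)$.

For small $x$ the minimizing times stay in a compact subset of $(0,\infty)$ and tend to $t_\sigma$ as $x\to0$. Hence $\underline W$ is differentiable at $0$, with
$$\nabla\underline W(0)=-\frac{1}{2\Gamma(t_\sigma)}\big(e^{-\omega_jt_\sigma}\big)_{j\le d}.$$
By Lemma 5 this is the limiting gradient. The matrix $(e^{-\omega_jt_{\sigma_k}})_{j,k}$ is nonsingular, since a nontrivial combination of $d$ distinct real exponentials has at most $d-1$ real zeros. $\square$

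### 4.2. General potentials

**Proposition 2.** *For every domain, target and potential satisfying (W), there are independent costs $0<f_1<\dots<f_d$.*

*Proof.* We choose the optimal path first and the cost afterwards. Let $z$ minimize $V$ on $\partial A$, and let $e$ be a unit vector. Take a smooth embedded unit-speed arc $\Gamma$ that leaves $x_*$ in the direction $e$, stays in $\mathcal O$, and ends at $z$ with a straight piece normal to $\partial A$.

There is a smooth function $h$ on $\bar{\mathcal O}$ with $h=0$ on $\partial A$, $h=-1$ on $\partial\mathcal S$, and $\nabla h=-\Gamma'$ along the arc. Indeed, near $\partial A$ take the distance to $A$. Near the arc take the remaining length at the nearest point of a slight prolongation of the arc. These two functions agree to first order along the straight piece, so a partition of unity joins them to each other and to the constant $-1$.

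Let $\beta=(1+|\nabla h|^4)/2$. Then $\beta\ge1/2$ and $\beta\ge|\nabla h|^2$, and $\beta=1$ on the arc. For large $M$ set
$$f=\tfrac14(M^2\beta-|\nabla V|^2),\qquad\underline W=\tfrac12(Mh-V+V(z)).$$
Then $f>0$, $\underline W\le0$ on $\partial\mathcal O$, and $\underline W(z)=0$. Along any path,
$$f+\tfrac14|\dot\gamma+\nabla V|^2=\tfrac14M^2\beta+\tfrac14|\dot\gamma|^2+\tfrac12\dot\gamma\cdot\nabla V\ge-\frac d{dt}\underline W(\gamma).$$
Equality holds when the arc is traversed with speed $M$. Lemma 5 applies and gives the limiting gradient $-Me/2$. Now let $e$ run through the coordinate vectors, increasing $M$ fast enough that the costs are ordered. $\square$

Adding any larger cost $f_{d+1}$, we see that Corollary 1 applies in every potential satisfying (W).

## 5. Conclusions

Under the hypotheses of Corollary 1, the generator property raises the number of basis functions needed for accurate controls from at most $d+2$ to order $\epsilon^{-d}$, and this order is attained. In that setting no choice of basis removes the smallness condition of [BH13, Lemma 4(iv)] while keeping the scheme accurate and asymptotically smaller than a grid. This is consistent with the $L^2(\mu)$ estimates of [BH13]. They bound the absolute error in $\phi$, which is itself exponentially small in the well.

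Our results concern fixed costs and conforming Galerkin schemes with nonnegative bases. They do not cover costs that vanish with $\epsilon$, or schemes that modify the matrix, for example by mass lumping. We have not determined whether Theorem 1(i) is sharp for all problems with $1<r<d$, or whether Theorem 1(ii) is sharp for $r\ge2$ and $\delta\gg\epsilon$.

## A. Proof of Theorem 1

We use the notation of Section 2, write $\mathbf W=(W_1,\dots,W_r)$, and normalize $V(x_*)=0$.

**Localization.** Let $Px=(p_k\cdot x)_{k\le r}$ and $E=\operatorname{span}\{p_k\}$. Choose $\lambda>0$ with $\|P\xi\|\ge\lambda|\xi|$ on $E$. We use coordinates $x=x_*+\xi+\zeta$ with $\xi\in E$ and $\zeta\in E^\perp$; for $r=d$ the variable $\zeta$ is absent. Fix a cylinder
$$\mathcal C=\{|\xi|\le3\varrho,\ |\zeta|\le\varrho\}\subset N$$
so small that $x_*$ is its only critical point of $V$ and that, for small $\epsilon$,
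$$|\nabla W_k-p_k|\le\lambda/4,\qquad|\nabla V|\le\kappa\lambda/4\qquad\text{on }\mathcal C .$$
By (W) there is $v_0>0$ with $V\ge3v_0$ on $\mathcal O\setminus\mathcal C$. Choose $\varrho_1\le\varrho/2$ with $V\le v_0$ on the ball $B(x_*,2\varrho_1)$.

**Lemma 6.** *Let $F:\mathcal C\to\mathbb R^r$ be Lipschitz with $|\nabla F_k-p_k|\le\lambda/2$ for all $k$, and let $\|y-F(x_*)\|\le\lambda\varrho_1/2$. Put $q=\|F-y\|/\epsilon$ and $I=\int_{\mathcal C}e^{-\kappa q}d\mu$. For small $\epsilon$, uniformly in $F$ and $y$,*
$$\int_{\mathcal C}e^{-3\kappa q/4}d\mu\le CI,\qquad\mu(\mathcal O\setminus\mathcal C)\le e^{-v_0/\epsilon}I .$$

*Proof.* Fix $\zeta$. The map $\xi\mapsto\xi-(P|_E)^{-1}(F(\xi,\zeta)-y)$ has Lipschitz constant at most $1/2$, and its value at $0$ has length at most $(|\zeta|+\varrho_1)/2$. It therefore has a fixed point $\xi_\zeta$, with $|\xi_\zeta|\le|\zeta|+\varrho_1\le2\varrho$ and $F(\xi_\zeta,\zeta)=y$. On this slice,
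$$\tfrac\lambda2|\xi-\xi_\zeta|\le\epsilon q\le C|\xi-\xi_\zeta|,\qquad|V(\xi,\zeta)-V(\xi_\zeta,\zeta)|\le\tfrac12\kappa\epsilon q .$$
So the integral of $e^{-3\kappa q/4-V/\epsilon}$ over the slice is at most $C\epsilon^re^{-V(\xi_\zeta,\zeta)/\epsilon}$. The integral of $e^{-\kappa q-V/\epsilon}$ over $|\xi-\xi_\zeta|\le\epsilon$ is at least $c\epsilon^re^{-V(\xi_\zeta,\zeta)/\epsilon}$. Integrating in $\zeta$ gives the first inequality.

The ball of radius $\epsilon$ about $(\xi_0,0)$ contributes at least $c\epsilon^de^{-v_0/\epsilon}$ to $I$, while $\mu(\mathcal O\setminus\mathcal C)\le Ce^{-3v_0/\epsilon}$. This gives the second. $\square$

**Proof of (i).** Take $\delta_0\le\lambda/2$. Then Lemma 6 applies to $F=(\hat W_1,\dots,\hat W_r)=\epsilon\ell$. For $y$ as in that lemma use the tilt $\Theta=-\kappa\|\cdot-y/\epsilon\|$. We have $\Theta\le0$ and $\tilde Z\ge I$. Lemmas 2 and 6 give
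$$\mathbf P_\Theta\big(x\notin\mathcal C\ \text{ or }\ q>R\ \text{ or }\ D>R\big)\le e^{-v_0/\epsilon}+Ce^{-\kappa R/4}+C_0^2e^{-R/6}.$$
For a large fixed $R$ and small $\epsilon$ this is less than one. Hence some state satisfies $\|\epsilon\ell_i-y\|\le2R\epsilon$.

The cubes of side $4R\epsilon$ centred at the points $\epsilon\ell_i$ thus cover a cube of side $\lambda\varrho_1$. There are at least $(\lambda\varrho_1/(4R\epsilon))^r$ of them. $\square$

**Proof of (ii).** Replacing $\delta$ by $\max\{\delta,\epsilon\}$, with $\epsilon_0\le\delta_0$, we may assume $M:=\delta/\epsilon\ge1$. We apply Lemma 6 to $F=\mathbf W$ and to a point $y$ in the shell
$$\lambda\varrho_1/4\le\|y-\mathbf W(x_*)\|\le\lambda\varrho_1/2 .$$
Let $R$ be a large constant and $K=2R+12$. Call a state *near* if $\|\ell_i-y/\epsilon\|\le KM$. We claim that at least $M/R$ states are near.

The claim proves (ii). The shell contains at least $c\delta^{-r}$ points at mutual distance greater than $2K\delta$, and their sets of near states are disjoint. So there are at least $c\delta^{-r}\cdot\delta/(R\epsilon)$ states.

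Suppose that the claim fails. We construct a function of small energy concentrated on a slope of $V$, and show that this is impossible. The constants below do not depend on $R$.

*Step 1: a tilt that is constant on clusters.* Consider finite chains of points in $\mathbb R^r$. A step between the labels of two near states with $D_{ij}\le R$ is free, and every other step costs its length in $\|\cdot\|$. Let $\mathsf d(v)$ be the infimum of the costs of chains from $y/\epsilon$ to $v$.

The function $\mathsf d$ is $1$-Lipschitz and takes the same value at both ends of a free step. A chain without repeated points has fewer than $M/R$ free steps, so
$$\|v-y/\epsilon\|-M\le\mathsf d(v)\le\|v-y/\epsilon\| .$$
We use the two nonpositive tilts $\Theta=-\kappa\,\mathsf d$ and $\Theta'=-\frac34\kappa\|\cdot-y/\epsilon\|$, and mark the quantities belonging to $\Theta'$ by a prime.

On $\mathcal C$ the number $\|\ell(x)-y/\epsilon\|$ differs from $q$ by at most $M$. Hence $\tilde Z\ge e^{-\kappa M}I$, and Lemma 6 gives $\tilde Z'\le Ce^{\kappa M}I$. By Lemma 2,
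$$Z'\le Ce^{2\kappa M}Z.\tag{8}$$

*Step 2: small energy.* We estimate $S=\sum_{i\ne j}c_{ij}z_{ij}\psi(b_{ij})$. For $t\ge0$ we have $\psi(2t)\ge e^t\psi(t)$. Thus pairs with $D_{ij}>R$ satisfy
$$\psi(b_{ij})\le\psi(D_{ij}/4)\le e^{-R/4}\Psi_{ij},$$
and by Lemma 1 they contribute at most $Ce^{-R/4}Z$.

If $D_{ij}\le R$ and both states are near, then $b_{ij}=0$. In the remaining pairs both labels are at distance at least $KM-R\ge(K-R)M$ from $y/\epsilon$. For these pairs
$$z_{ij}\le e^{\kappa M-\kappa(K-R)M/4}z'_{ij},\qquad\psi(b_{ij})\le\psi(D_{ij}/2)\le\Psi'_{ij}.$$
By Lemma 1 for $\Theta'$ and (8), they contribute at most $Ce^{-\kappa RM/4}Z$. Altogether
$$S\le Ce^{-\kappa R/4}Z.\tag{9}$$

Let $h=\sum_i\sqrt{z_i}\,\chi_i$. We have $(\sqrt{z_i}-\sqrt{z_j})^2=2z_{ij}\psi(b_{ij})$, and the matrix $\mathcal B_0(\chi_i,\chi_j)$ has zero row sums. Also $\int h^2d\mu=\sum_{i,j}m_{ij}z_{ij}$ and $Z=\sum_{i,j}m_{ij}z_{ij}\cosh b_{ij}$. Therefore (3) gives
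$$\epsilon^2\int|\nabla h|^2d\mu\le S,\qquad Z-S/\bar\sigma\le\int h^2d\mu\le Z.\tag{10}$$

*Step 3: concentration on a slope.* Let $Y=\{x\in\mathcal C:\|\mathbf W(x)-y\|\le\lambda\varrho_1/8\}$. On $Y$ we have $\|\mathbf W(x)-\mathbf W(x_*)\|\ge\lambda\varrho_1/8$. So $Y$ stays a fixed distance from $x_*$, and $|\nabla V|\ge c_1>0$ on $Y$.

On $\mathcal C$ we have $\Theta(\ell(x))\le-\kappa q+2\kappa M$. With $c_2=\min\{v_0,\kappa\lambda\varrho_1/32\}$, Lemma 6 gives
$$\mathbf P_\Theta(x\notin Y)\le Ce^{(3\kappa\delta-c_2)/\epsilon}.$$
We require $3\kappa\delta_0\le c_2/2$, so that this tends to zero with $\epsilon$. Since $h^2\le\sum_i\chi_iz_i$, the Cauchy–Schwarz inequality and Lemma 2 yield
$$\int_{\mathcal O\setminus Y}h^2d\mu\le\tilde Z\,\mathbf E_\Theta[e^{\kappa D};x\notin Y]\le C_0^2Z\,\mathbf P_\Theta(x\notin Y)^{1/2}.$$
Together with (9) and (10), this shows $\int_Yh^2d\mu\ge Z/2$ for large $R$ and small $\epsilon$.

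*Step 4: contradiction.* Fix $0\le\theta\in C_c^\infty(\mathcal O)$ with $\theta=1$ on $\mathcal C$. Integration by parts and (10) give
$$\frac{c_1^2}2Z\le\int\theta h^2|\nabla V|^2d\mu=\epsilon\int\operatorname{div}(\theta h^2\nabla V)\,d\mu\le C\epsilon Z+C\sqrt{ZS}.$$
By (9) the right side is at most $C(\epsilon+e^{-\kappa R/8})Z$. This is impossible for large $R$ and small $\epsilon$. $\square$

## B. Proof of Theorem 2

We construct the functions required by Lemma 3, using the elliptic estimates of Lemma 8 in Appendix C. Since $(\pi t)^{-1/2}\ge e^{-t}$, formula (6) gives
$$Tg\ge(H+1)^{-1}g\qquad\text{for }g\ge0.\tag{11}$$
In particular $w_k>0$ in $\mathcal O$. We first show that the $w_k$ are uniformly linearly independent on interior balls of radius $\epsilon$.

**Lemma 7.** *We have $w_k\le C\phi_k$. Moreover there are $R\ge4$ and $c>0$ such that, for small $\epsilon$, every $x_0\in\mathcal O$ with $\operatorname{dist}(x_0,\partial\mathcal O)\ge R\epsilon$ satisfies*
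$$\epsilon^{-d}\int_{B(x_0,\epsilon)}\Big(\sum_{k=0}^mb_k\frac{w_k}{\phi_k(x_0)}\Big)^2dx\ge c|b|^2\qquad(b\in\mathbb R^{m+1}).$$

*Proof.* Put $q_k=\bar\sigma-f_k$, which is bounded below by a positive constant. We have
$$\phi_k^{-1}H(\phi_kg)=q_kg-\epsilon(L-2\nabla W_k\cdot\nabla)g,$$
and multiplication by $\phi_k$ preserves the boundary conditions. Let $X^*$ be the optimally controlled process for $f_k$. The Feynman–Kac formula and (6) give
$$\frac{w_k(x)}{\phi_k(x)}=\int_0^\infty(\pi t)^{-1/2}\,\mathbf E_x\Big[q_k(X^*_{\epsilon t})\,e^{-\int_0^tq_k(X^*_{\epsilon t'})dt'};\ \epsilon t<\tau_A\Big]dt.\tag{12}$$
The expectation is at most $\bar\sigma e^{-t\min q_k}$, which proves the first assertion.

Suppose the second fails. Then there are $\epsilon\to0$, points $x_\epsilon\to\bar x$ with $\operatorname{dist}(x_\epsilon,\partial\mathcal O)/\epsilon\to\infty$, and unit vectors $b^\epsilon\to b$ for which the left side tends to zero. By Lemma 8(a), along a subsequence the functions $\phi_k(x_\epsilon+\epsilon\xi)/\phi_k(x_\epsilon)$ converge locally uniformly to positive functions $\Phi_k(\xi)$. These solve
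$$(\Delta-\nabla V(\bar x)\cdot\nabla)\Phi_k=f_k(\bar x)\Phi_k .$$

The drift of $X^*$ is bounded, so up to time $\epsilon t$ its displacement is $O(\epsilon)$ in probability. By dominated convergence in (12), $w_k/\phi_k\to\sqrt{q_k(\bar x)}$ at $x_\epsilon+\epsilon\xi$ for every fixed $\xi$. It follows that $\sum_kb_k\sqrt{q_k(\bar x)}\,\Phi_k=0$ on the unit ball. But the $\Phi_k$ are eigenfunctions of one operator with distinct eigenvalues, so they are linearly independent there. This contradicts $|b|=1$. $\square$

**Blocks.** Fix $R$ as in Lemma 7. Choose a maximal $2\epsilon$-separated subset of $\{x\in\mathcal O:\operatorname{dist}(x,\partial\mathcal O)\ge R\epsilon\}$. Its Voronoi cells divide $\mathcal O$ into at most $C\epsilon^{-d}$ blocks. For small $\epsilon$, the block $\Omega$ with centre $x_0$ satisfies
$$B:=B(x_0,\epsilon)\subset\Omega\subset\bar B(x_0,(R+2)\epsilon).$$

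Fix a block and use the scalar product $\langle g,h\rangle=\mu(\Omega)^{-1}\int_\Omega gh\,d\mu$. The density of $\mu/\mu(\Omega)$ on $\Omega$ is comparable to $\epsilon^{-d}$. Define on $\mathcal O$
$$v_k=\frac{w_k}{\phi_k(x_0)},\qquad v=\sum_{k=0}^mv_k,\qquad\rho=\min\{1,\operatorname{dist}(\cdot,A)/\epsilon\}.$$
Lemma 8(a) gives $\phi_k\le C\phi_k(x_0)$ on $\Omega$, and $0\le1-\bar\phi/\phi_k\le C\rho$. By Lemma 7 and (7),
$$0<v\le C,\qquad Tv\le C\rho\qquad\text{on }\Omega.\tag{13}$$

**Cells.** Let $\eta\in(0,1)$ be a small constant. The constants $c,C$ below depend on neither $\eta$ nor the block. Divide $B$ and $\Omega\setminus B$ separately into cells $Q$ of positive measure on which each ratio $v_k/v\in[0,1]$ oscillates by at most $\eta$. At most $2\lceil1/\eta\rceil^{m+1}$ cells are needed.

Let $e_Q$ be the normalization of $v\mathbf 1_Q$. These functions are nonnegative and orthonormal; call their span $\mathcal E$. Orthogonal projection onto $\mathcal E$ replaces $v_k/v$ on each cell by a weighted average. Therefore
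$$v_k\mathbf 1_\Omega=\alpha_k+\beta_k+\gamma_k,$$
where $\alpha_k\in\mathcal E$ is supported in $B$, $\beta_k\in\mathcal E$ is supported in $\Omega\setminus B$, and $\gamma_k\perp\mathcal E$. Moreover $|\alpha_k|\le v$ and $|\gamma_k|\le\eta v\mathbf 1_\Omega$.

On $B$ we have $\alpha_k=v_k-\gamma_k$. By Lemma 7 and (13), the Gram matrix of the $\alpha_k$ is thus bounded below by $c\,\mathrm{Id}$ once $\eta$ is small. Apply its inverse square root to the three families $\alpha,\beta,\gamma$. Then apply an orthogonal matrix that diagonalizes the Gram matrix of the new $\gamma_k$. Keeping the same names, we now have orthonormal $\alpha_k$ and mutually orthogonal $\gamma_k$, with
$$|\alpha_k|\le Cv\mathbf 1_B,\qquad|\gamma_k|\le C\eta v\mathbf 1_\Omega .$$
The sums $\alpha_k+\beta_k+\gamma_k$ still span the same space as the functions $w_k\mathbf 1_\Omega$.

**A small rotation.** The functions
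$$\tilde\alpha_k=\frac{\alpha_k+\gamma_k}{\sqrt{1+\langle\gamma_k,\gamma_k\rangle}}$$
are orthonormal and satisfy $|\tilde\alpha_k-\alpha_k|\le C\eta v\mathbf 1_\Omega$. Define on $\mathcal E$ the map
$$Je=e+\sum_k\langle e,\alpha_k\rangle(\tilde\alpha_k-\alpha_k).$$
It sends $\alpha_k$ to $\tilde\alpha_k$. It fixes the orthogonal complement of the $\alpha_k$ in $\mathcal E$, and this complement is orthogonal to every $\tilde\alpha_k$. So $J$ is an isometry, and the functions $g_Q=Je_Q$ are orthonormal and supported in $\Omega$. Their span contains each $\tilde\alpha_k$ and each $\beta_k$, hence each $w_k\mathbf 1_\Omega$.

**Positivity.** If $Q\subset\Omega\setminus B$, then $g_Q=e_Q\ge0$ and so $Tg_Q\ge0$. If $Q\subset B$, then $|\langle e_Q,\alpha_k\rangle|\le C\langle e_Q,1\rangle$, and therefore
$$g_Q\ge e_Q-C\eta\langle e_Q,1\rangle v .$$
By (11), Lemma 8(c) and (13),
$$Tg_Q\ge(c-C\eta)\langle e_Q,1\rangle\rho\qquad\text{on }\Omega .$$
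Fix $\eta$ so small that $c-C\eta>0$. Lemma 4 then gives $Tg_Q\ge0$ on all of $\mathcal O$.

Collect the $g_Q$ from all blocks and normalize them in $L^2(\mu)$. They form an orthonormal family of at most $C\epsilon^{-d}$ functions whose span contains $w_0,\dots,w_m$. Lemma 3 completes the proof. $\square$

## C. Estimates that are uniform in the temperature

The following estimates are of standard type. Part (b) is the usual semiconcavity bound [Lio82], and part (c) is a local form of the uniform Hopf lemma [BC98]. We include the arguments to show that the constants do not depend on $\epsilon$.

**Lemma 8.** *Let $f$ be a cost and let $\epsilon$ be small.*

*(a) $|\nabla W_f|\le C$ on $\bar{\mathcal O}$.*

*(b) On each compact subset of $\mathcal O$, $\nabla^2W_f\le C\,\mathrm{Id}$.*

*(c) Fix $R\ge4$ and let $x_0\in\mathcal O$ satisfy $\operatorname{dist}(x_0,\partial\mathcal O)\ge4\epsilon$. If $g\ge0$ is bounded and supported in $\bar B(x_0,\epsilon)$, then*
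$$(H+1)^{-1}g\ge c_R\min\{1,\operatorname{dist}(\cdot,A)/\epsilon\}\;\epsilon^{-d}\!\int g\,dx\qquad\text{on }\mathcal O\cap\bar B(x_0,(R+2)\epsilon).$$

*Proof.* In the variable $x/\epsilon$, the operator $\epsilon L-f$ becomes $\Delta-(\nabla V)(\epsilon\,\cdot)\cdot\nabla-f(\epsilon\,\cdot)$. Its coefficients and the boundary charts are bounded in every $C^k$ norm, uniformly in $\epsilon\le1$. The local Schauder estimates and Harnack's inequality [GT01, Chs. 6 and 8] therefore hold with uniform constants on balls of fixed rescaled radius. Harnack's inequality holds up to $\partial\mathcal S$ by even reflection in normal coordinates.

(a) Since $0<\phi_f\le1$, the Schauder estimates give $|\nabla\phi_f|\le C/\epsilon$. Thus $\phi_f\ge1/2$ within distance $c\epsilon$ of $A$, and $|\nabla\phi_f|\le C\phi_f/\epsilon$ there. At all other points, apply Harnack's inequality and the Schauder estimate on a ball of radius $c\epsilon/2$ to get the same bound.

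(b) The function $U=W_f+V/2$ solves $-\epsilon\Delta U+|\nabla U|^2=q$, where $q=f+\frac14|\nabla V|^2-\frac\epsilon2\Delta V$. For a unit vector $e$, the second derivative $h=\partial_e^2U$ therefore satisfies
$$-\epsilon\Delta h+2\nabla U\cdot\nabla h+2h^2\le\partial_e^2q .$$
Let $\theta\in C_c^\infty(\mathcal O)$ with $0\le\theta\le1$. At a positive maximum of $\theta^2h$ we have $\theta\nabla h=-2h\nabla\theta$ and $\theta^2\Delta h\le Ch$. Using (a), we get $2\theta^2h^2\le C(1+h)$ at that point. Multiplying by $\theta^2$ shows that $\theta^2h\le C$.

(c) Work in the rescaled variable, with $x_0$ at the origin. Let $a$ be the rescaled integral of $g$, and let $h=(H+1)^{-1}g\ge0$. By the maximum principle, $h$ dominates the Dirichlet Green potential of $g$ in the ball $B_3$. That Green function is bounded below on $\bar B_2\times\bar B_1$, so $h\ge ca$ on $\bar B_2$.

Outside $\bar B_1$ the function $h$ solves the homogeneous equation. Harnack chains of bounded length give $h\ge c_Ra$ at all points of the rescaled domain that lie in $B_{R+6}$ and have distance at least $1/2$ from the target. For a point closer to the target, take the unit ball tangent to the target at the nearest boundary point. We have $h\ge c_Ra$ on the concentric ball of radius $1/2$. Hopf's barrier on the annulus between the two balls gives the lower bound proportional to the distance. $\square$

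**Proof of Lemma 5.** Until it leaves $\mathcal O$, the uncontrolled process agrees with a diffusion on $\mathbb R^d$ with bounded Lipschitz drift. On a finite time interval $[0,t]$, this diffusion satisfies the large deviation principle in the uniform topology, with speed $1/\epsilon$ and good rate function $\frac14\int|\dot\gamma+\nabla V|^2$ [DZ98, Sec. 5.6].

Let $\tau$ be the exit time from $\mathcal O$. The functional $\int_0^{t\wedge\tau}f(\gamma)$ is bounded and lower semicontinuous, and it is at most the integral in (1). The upper bound in Varadhan's lemma [DZ98, Sec. 4.3] gives $\liminf_\epsilon W_f(x)\ge\min\{\underline W(x),t\min f\}$. Letting $t\to\infty$,
$$\liminf_{\epsilon\to0}W_f(x)\ge\underline W(x)\qquad\text{for }x\text{ near }x_* .$$
Next prolong the given path from $x_*$ slightly into the interior of $A$, at arbitrarily small additional action. The large deviation lower bound for a thin tube around it gives $\limsup_\epsilon W_f(x_*)\le\underline W(x_*)$.

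Now let $x_\epsilon\to x_*$. By Lemma 8(a) we may pass to a subsequence along which $\nabla W_f(x_\epsilon)\to p$. By Lemma 8(a) and (b), for $x$ near $x_*$,
$$\underline W(x)\le\liminf_\epsilon W_f(x)\le\underline W(x_*)+p\cdot(x-x_*)+C|x-x_*|^2 .$$
Since $\underline W$ is differentiable at $x_*$, this forces $p=\nabla\underline W(x_*)$. Every subsequential limit is thus the same. $\square$

## References

[Agm82] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton University Press, 1982.

[AS87] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models* 3:467–473, 1987.

[Azn26] M. Aznagulov. How many states does an exact relaxation model need? Sharp state complexity and geometric obstructions for reversible chains. arXiv:2611.27406, 2026.

[BC98] H. Brezis and X. Cabré. Some simple nonlinear PDE's without solutions. *Boll. Unione Mat. Ital.* 1-B:223–262, 1998.

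[BF04] L. Benvenuti and L. Farina. A tutorial on the positive realization problem. *IEEE Trans. Automat. Control* 49:651–664, 2004.

[BH13] R. Banisch and C. Hartmann. Meshless discretization of LQ-type stochastic control problems. arXiv:1309.7497, 2013. See also: A sparse Markov chain approximation of LQ-type stochastic control problems. *Math. Control Relat. Fields* 6:363–389, 2016. Our numbering refers to the arXiv version.

[CGTF24] M. Cortese, T. Grigoletto, F. Ticozzi and A. Ferrante. Robust, positive and exact model reduction via monotone matrices. arXiv:2406.11696, 2024.

[CR73] P. G. Ciarlet and P.-A. Raviart. Maximum principle and uniform convergence for the finite element method. *Comput. Methods Appl. Mech. Engrg.* 2:17–31, 1973.

[DZ98] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications.* 2nd ed., Springer, 1998.

[FS06] W. H. Fleming and H. M. Soner. *Controlled Markov Processes and Viscosity Solutions.* 2nd ed., Springer, 2006.

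[GMQ11] S. Gaubert, W. McEneaney and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms. arXiv:1109.5241, 2011.

[GT01] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

[LHQ12] C. Lu, W. Huang and J. Qiu. Maximum principle in linear finite element approximations of anisotropic diffusion-convection-reaction problems. arXiv:1201.3564, 2012.

[Lio82] P.-L. Lions. *Generalized Solutions of Hamilton–Jacobi Equations.* Pitman, 1982.

[Mar26] G. Maros. Sharp mesh and contrast conditions for discrete maximum principles with variable diffusion. arXiv:2612.19851, 2026.

[SNL+11] C. Schütte, F. Noé, J. Lu, M. Sarich and E. Vanden-Eijnden. Markov state models based on milestoning. *J. Chem. Phys.* 134:204105, 2011.

[SNS10] M. Sarich, F. Noé and C. Schütte. On the approximation quality of Markov state models. *Multiscale Model. Simul.* 8:1154–1177, 2010.
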